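\documentclass[letterpaper,12pt]{amsart}
\usepackage{amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\bfT}{\mathbf{T}}
\newcommand{\Flat}{\operatorname{Flat}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\adj}{\operatorname{adj}}

\title[Identifiability of Large Phylogenetic Mixtures]{A Short Proof of Identifiability for Large Phylogenetic Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a phylogenetic mixture model, each character evolves by one of several unobserved processes. Rhodes and Sullivant proved that the tree and numerical parameters of such a model are generically identifiable, even with exponentially many components, if the trees are equal or share two deep splits. We give a short proof of their theorems, with the same bounds, by elementary linear algebra. The main genericity conditions are all checked at distributions supported on a few patterns, where the matrices involved have at most one nonzero entry in each row and column.
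\end{abstract}

\maketitle

\section{Introduction}

The parameters of a statistical model are \emph{identifiable} if they can be recovered from the distribution they produce. When this fails, no amount of data can determine them. For the general Markov model on one phylogenetic tree, identifiability is due to Chang \cite{Chang}. Mixtures are harder, since only a weighted sum of tree distributions is observed.

Allman and Rhodes \cite{AR06} identified the tree in a mixture on a single topology when there are fewer components than character states. Rhodes and Sullivant \cite{RS} then allowed exponentially many components, and recovered the numerical parameters as well. Our purpose is to give a simpler proof of their theorem.

\begin{thm}[Rhodes--Sullivant]\label{thm:intro}
Consider mixtures of $r$ general Markov processes with $\kappa$ states, all on the same binary tree with $n$ leaves. If $r<\kappa^{\lceil n/4\rceil-1}$, then the tree and the numerical parameters are generically identifiable.
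\end{thm}

The proof in \cite{RS} locates splits by the ranks of flattenings, decomposes a 3-way tensor by Kruskal's theorem \cite{Kruskal}, sorts the resulting terms into components, and projects onto each component. Most of the work lies in showing that generic parameters permit these steps. The ranks are found through generalized Vandermonde matrices and an analysis of the image and kernel of a sum of matrices. The sorting rests on a No Shuffling Lemma, proved with one family of invariants for $\kappa=2$ and another for $\kappa\ge3$. Later work carries this method, again with Kruskal's theorem, to profile mixtures \cite{YAR} and to equivariant models \cite{KS}. Mossel and Roch \cite{MR} use concentration of measure to obtain results of a different kind, in the limit of large trees.

We keep the outline of \cite{RS}, and replace its genericity arguments by one observation: \emph{on any tree, a component can be supported on any $\kappa$ patterns we choose}. To make a flattening have large rank, we choose patterns in distinct rows and columns and deal them out to the components. To show that components cannot be shuffled, we deal out $\kappa+1$ patterns, which reduces the claim for every $\kappa$ to the fact that the matrix units $E_{11}$ and $E_{12}$ do not commute. Kruskal's theorem is not needed, as a classical special case with a one-paragraph proof suffices. The same lemmas also give the form of Chang's theorem that we use, so no identifiability result is assumed.

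Section \ref{sec:tools} contains the tools and Section \ref{sec:main} the proofs. We treat the full generality of \cite{RS}, in which the trees may differ but share two splits. Theorems \ref{thm:known} and \ref{thm:unknown} below are Theorems 4.6 and 4.7 of that paper, and Theorem \ref{thm:intro} follows from the second.

\section{Preliminaries}

\subsection{Mixture models}

Throughout, $\kappa\ge2$ and $n\ge3$, and phylogenetic trees are unrooted and binary, with leaves (taxa) $[n]=\{1,\dots,n\}$. A \emph{general Markov process} on a tree $T$ is specified by a root vertex, a distribution on $[\kappa]$ at the root, and a $\kappa\times\kappa$ Markov matrix on each edge, directed away from the root. Zero entries are allowed. The process gives each vertex $v$ a random state $X_v\in[\kappa]$. For a set $L$ of vertices we write $X_L=(X_v)_{v\in L}$, and call the elements of $[\kappa]^L$ \emph{patterns} on $L$.

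Given $X_v$, the states in different branches at $v$ (connected components of $T-v$) are independent. By Bayes' rule, the root can be moved to any vertex without changing the joint distribution of the states. Here and below, a distribution conditioned on an event of probability zero is chosen arbitrarily.

A \emph{mixture} on $\bfT=(T_1,\dots,T_r)$ consists of a process on each $T_i$, called its $i$th \emph{component}, and weights $\pi_i\ge0$ with sum $1$. We write $\Pr_i$ for probabilities in component $i$, and $P_i$ for its distribution of $X_{[n]}$. The distribution of the mixture is
$$P=\pi_1P_1+\dots+\pi_rP_r.$$

\subsection{Generic identifiability}

For fixed trees and roots, the parameter space is a product of simplices. A property is \emph{generic} if it holds outside the zero set of a polynomial that does not vanish identically on this space. Such a zero set has measure zero. Finitely many generic properties can be imposed at once, and we always include among them that all parameters are positive.

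The probability of any event is a polynomial in the parameters. So a polynomial in such probabilities and the weights is generically nonzero as soon as it is nonzero for one mixture. That mixture may lie on the boundary of the parameter space, and may be described with any roots.

\begin{defn}
The trees and numerical parameters are \emph{generically identifiable} in a class $\mathcal C$ of $r$-tuples of trees if the following holds for each $\bfT\in\mathcal C$ and generic parameters on $\bfT$. Any mixture on any $\bfT'\in\mathcal C$ with the same distribution has, after its components are renumbered, $T_i'=T_i$ and $\pi_i'=\pi_i$ for all $i$. Moreover, it has the same root distributions and Markov matrices, after its roots are moved and the states at its internal vertices are relabeled.
\end{defn}

No genericity is assumed of the second mixture.

\subsection{Splits and tripartitions}\label{subsec:splits}

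Deleting an edge of $T$ leaves two subtrees, its \emph{sides}, whose taxa form a \emph{split} $A|B$ of $T$. Deleting an internal vertex likewise gives a tripartition $A|B|C$. A binary tree has $2n-3$ splits and is determined by them \cite{SemSt}. If $A|B$ is a split of $T$ with $\#A\ge2$, then $A$ contains a \emph{cherry}, that is, two leaves with a common neighbor.

If a bipartition $A|B$ of $[n]$ is not a split of $T$, then some split $C|D$ of $T$ \emph{crosses} it, meaning that $C$ and $D$ each meet both $A$ and $B$. To see this, root $T$ at a leaf in $B$ and consider the most recent common ancestor of $A$. Both of its children have descendants in $A$. Since $A|B$ is not a split, one child also has a descendant in $B$, and we take $C$ to be the set of leaves below that child.

\section{Tensors and Sparse Distributions}\label{sec:tools}

\subsection{Unique decomposition}

The following special case of Kruskal's theorem goes back to Jennrich and Harshman \cite{Harshman}; see also \cite{LRA}. The idea of looking for rank one matrices in the span of the slices is also known; see, for example, \cite{KZ}.

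\begin{lemma}\label{lem:unique}
Suppose that
$$\sum_{h=1}^m \bfa_h\otimes\bfb_h\otimes\bfc_h=\sum_{h=1}^m \bfa'_h\otimes\bfb'_h\otimes\bfc'_h,$$
where the $\bfa_h$ are linearly independent, the $\bfb_h$ are linearly independent, and the $\bfc_h$ are nonzero and pairwise nonproportional. Then the two sums have the same terms, up to order.
\end{lemma}

\begin{proof}
As the $\bfa_h$ are independent, the row space of the matrix $\sum_h t_h\,\bfa_h\otimes\bfc_h$ is spanned by the $\bfc_h$ with $t_h\ne0$. Hence the $\bfa_h\otimes\bfc_h$ span an $m$-dimensional space $W$, and their multiples are the only rank one matrices in $W$.

Fixing the middle index of the tensor at $y$ gives the matrix $\sum_h\bfb_h(y)\,\bfa_h\otimes\bfc_h$. As the $\bfb_h$ are independent, these matrices span $W$. They also lie in the span of the $m$ matrices $\bfa'_h\otimes\bfc'_h$, which therefore form a basis of $W$. So after reordering, $\bfa'_h\otimes\bfc'_h=\lambda_h\,\bfa_h\otimes\bfc_h$ for some scalars $\lambda_h$, and comparing coefficients gives $\lambda_h\bfb'_h=\bfb_h$.
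\end{proof}

\subsection{Flattenings}

For disjoint nonempty sets $A,B$ of taxa, let $\Flat_{A|B}(P)$ be the matrix of joint probabilities of $X_A$ and $X_B$ under $P$, with rows indexed by patterns on $A$ and columns by patterns on $B$. Any other taxa are summed out. The 3-way tensor $\Flat_{A|B|C}(P)$ is defined in the same way. For a single process on $T$, conditional independence gives two standard formulas.

First, let $A|B$ be the split of an edge, and let $w$ be the endpoint on the $A$ side. Let $U$ be the span of the $\kappa$ vectors $\Pr(X_A=\cdot\,,X_w=t)$, so that $\dim U\le\kappa$. For any event $F$ determined by the states of vertices on the $B$ side,
\begin{equation}\label{eq:edge}
\Pr(X_A=\cdot\,,F)=\sum_{t}\Pr(F\mid X_w=t)\Pr(X_A=\cdot\,,X_w=t)\in U.
\end{equation}
In particular, $U$ contains every column of $\Flat_{A|B}(P)$.

Second, if the sets of taxa $A,B,C$ lie in three different branches at $v$, then
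\begin{equation}\label{eq:vertex}
\Flat_{A|B|C}(P)=\sum_{s=1}^\kappa\bfa_s\otimes\bfb_s\otimes\bfc_s,
\end{equation}
where $\bfa_s=\Pr(X_A=\cdot\,,X_v=s)$, and $\bfb_s,\bfc_s$ are the distributions of $X_B,X_C$ given $X_v=s$.

\subsection{Sparse distributions}

The next lemma is an instance of the familiar fact that every tree model contains the star tree model. It supplies the points at which we test genericity.

\begin{lemma}\label{lem:sparse}
Let $L$ be the set of leaves of a subtree of $T$, with $\#L\ge3$. Every distribution supported on at most $\kappa$ patterns on $L$ is the distribution of $X_L$ for some process on $T$.
\end{lemma}

\begin{proof}
List the patterns as $z^1,\dots,z^\kappa$, adding some of probability zero if necessary. Root $T$ at a non-leaf vertex of the subtree, and give state $t$ there the probability of $z^t$. Copy this state to all non-leaf vertices of the subtree. On the edge into $\ell\in L$, send state $t$ to state $z^t_\ell$. Edges outside the subtree may carry any Markov matrices.
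\end{proof}

\section{Identifiability of Mixtures with Two Common Splits}\label{sec:main}

We need two lemmas. The first does the work of Lemmas 4.1 and 4.2 of \cite{RS}. Its use of identity matrices around a crossing edge is taken from there. Placements of non-attacking rooks are used in a related way, for secant varieties, in \cite{CGG}.

\begin{lemma}[Ranks of flattenings]\label{lem:rank}
Let $P$ be the distribution of a mixture on $(T_1,\dots,T_r)$. Let $A,B$ be disjoint nonempty sets of taxa, and put $m=\min(\kappa^{\#A},\kappa^{\#B})$.
\begin{enumerate}
\item If $A|B$ is a split of every $T_i$, then always $\rank\Flat_{A|B}(P)\le r\kappa$.
\item If $r\kappa\le m$, then generically $\rank\Flat_{A|B}(P)\ge r\kappa$.
\item If $r\kappa<m$ and $A|B$ is a bipartition of $[n]$ that fails to be a split of some $T_i$, then generically $\rank\Flat_{A|B}(P)>r\kappa$.
\end{enumerate}
\end{lemma}

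\begin{proof}
By \eqref{eq:edge}, each component contributes rank at most $\kappa$ in (1). A lower bound on rank is the nonvanishing of a minor, so for (2) and (3) one example each is enough.

Call a set of patterns on $[n]$ a \emph{rook set} if no two of them agree on $A$ and no two agree on $B$. If the support of $P$ is a rook set, then the rank of $\Flat_{A|B}(P)$ is the size of that set. A rook set of size less than $m$ misses a row and a column, and so can be enlarged.

For (2), take a rook set of size $r\kappa$. Use Lemma \ref{lem:sparse} to give $\kappa$ of its patterns to each component, and take positive weights.

For (3), say $A|B$ is not a split of $T_1$, and choose an edge of $T_1$ whose split $C|D$ crosses it. Put identity matrices on all other edges of $T_1$. A pair of states $(s,t)$ at the ends of the chosen edge then produces the pattern equal to $s$ on $C$ and to $t$ on $D$. The pair can be read off from either $A$ or $B$, so these $\kappa^2$ patterns form a rook set. The distribution of $(s,t)$ is arbitrary, so we may support the first component on exactly $\kappa+1$ of them. Enlarge these to a rook set of size $r\kappa+1$, and give $\kappa$ of the new patterns to each remaining component as before.
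\end{proof}

The second lemma takes the place of the No Shuffling Lemma. Fix a set $A$ of taxa and, in each $T_i$, a vertex $v_i$ such that $A$ lies in a single branch at $v_i$. Put
\begin{equation}\label{eq:a}
\bfa_{i,s}=\pi_i\Pr\nolimits_i(X_A=\cdot\,,X_{v_i}=s),\qquad i\in[r],\ s\in[\kappa].
\end{equation}
Let $x,y\in A$ be distinct. Fixing a pattern $z$ on $A\smallsetminus\{x,y\}$ turns $\bfa_{i,s}$ into a $\kappa\times\kappa$ matrix, which we call an \emph{$xy$-slice} of component $i$. Slices count as distinct if their labels $(i,s,z)$ are distinct, so each $\bfa_{i,s}$ has $\kappa^{\#A-2}$ of them.

We test slices with Strassen's commutation expression \cite{Strassen,AR03}, which \cite{RS} uses when $\kappa\ge3$:
$$\Phi(N_1,N_2,N_3)=N_1\adj(N_2)N_3-N_3\adj(N_2)N_1.$$
Here $\adj$ denotes the adjugate matrix.

\begin{lemma}[Three slices]\label{lem:slices}
Let $N_1,N_2,N_3$ be distinct $xy$-slices.
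\begin{enumerate}
\item If all three belong to component $i$, and $\{x,y\}$ is a cherry of $T_i$, then always $\Phi(N_1,N_2,N_3)=0$.
\item If they do not all belong to one component, then generically $\Phi(N_1,N_2,N_3)\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), root $T_i$ at the common neighbor of $x$ and $y$, and let $M_x,M_y$ be the matrices on the edges to them. Conditioning on the root state gives $N_k=M_x^TD_kM_y$ with $D_k$ diagonal. Hence
$$N_1\adj(N_2)N_3=\det(M_x)\det(M_y)\,M_x^TD_1\adj(D_2)D_3M_y,$$
which is symmetric in $D_1$ and $D_3$.

For (2), mark entry $(1,1)$ of $N_1$, entries $(2,2),\dots,(\kappa,\kappa)$ of $N_2$, and entry $(1,2)$ of $N_3$. There are $\kappa+1$ marks, and no component has all of them. The entries of the slices of component $i$ correspond bijectively to the patterns on $A\cup\{v_i\}$, which is the leaf set of a subtree of $T_i$. So by Lemma \ref{lem:sparse} we can make the marked entries positive and all other entries of the three slices zero. Then $N_1$, $\adj(N_2)$, $N_3$ are positive multiples of the matrix units $E_{11}$, $E_{11}$, $E_{12}$. Thus $\Phi$ is a positive multiple of $E_{11}E_{12}-E_{12}E_{11}=E_{12}\ne0$.
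\end{proof}

Once the components are separated, we will need identifiability on a single tree. This is essentially Chang's theorem \cite{Chang}. We include a proof, since the tools are already at hand.

\begin{thm}\label{thm:single}
For $r=1$, the tree and numerical parameters are generically identifiable in the class of all binary trees on $[n]$.
\end{thm}

\begin{proof}
Suppose a generic process on $T$ and some process on $T'$ have the same leaf distribution. A bipartition that is not a split of $T$ has at least two taxa in each part, so by Lemma \ref{lem:rank}(1) and (3) it is not a split of $T'$. Hence $T'=T$.

Let $v$ be an internal vertex, with tripartition $A|B|C$. Lemma \ref{lem:rank}(2), applied to $A|B$ and to $A|C$, shows that each of the three families of vectors in \eqref{eq:vertex} is independent. The terms of that sum are $\Pr(X_{[n]}=\cdot\,,X_v=s)$. So by Lemma \ref{lem:unique}, after relabeling states at internal vertices, the two processes have the same distribution of $(X_{[n]},X_v)$ for every vertex $v$.

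Give them the same root; their root distributions then agree. If an edge $u\to v$ carries the matrix $M$, and $D$ is the set of taxa on the side of $v$, then
$$\Pr(X_D=\cdot\mid X_u=s)=\sum_t M(s,t)\Pr(X_D=\cdot\mid X_v=t).$$
All these conditional distributions agree for the two processes. Those on the right are linearly independent: they are unit vectors if $v$ is a leaf, and otherwise they marginalize to one of the three families at $v$, up to positive scalars. So the matrices $M$ agree too.
\end{proof}

We turn to the classes of trees introduced in \cite{RS}.

\begin{defn}
Let $A|B|C$ be a partition of $[n]$ with $\#A,\#B\ge j\ge1$ and $\#C\ge1$. A tuple $\bfT=(T_1,\dots,T_r)$ is \emph{$j$-deep via $A|B|C$} if both $A|B\cup C$ and $B|A\cup C$ are splits of every $T_i$. It is \emph{$j$-deep} if this holds for some such partition.
\end{defn}

\begin{thm}\label{thm:known}
Fix $A|B|C$ as above. Suppose that $r\le\kappa^{j-1}$, and that $\kappa\ge3$ or $\#A\ge3$. Then the trees and numerical parameters are generically identifiable in the class of $r$-tuples that are $j$-deep via $A|B|C$.
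\end{thm}

\begin{proof}
By Theorem \ref{thm:single} we may assume $r\ge2$. Then $\#A\ge j\ge2$, and the hypothesis gives $\kappa^{\#A-1}\ge3$. Let $P$ come from a generic mixture on $\bfT$, and also from a second mixture in the class, whose data we mark with primes.

Fix $\ell\in C$. In $T_i$, let $v_i$ be the meeting point of the paths joining $\ell$, a leaf of $A$, and a leaf of $B$. It lies neither on the $A$ side of the edge $A|B\cup C$ nor on the $B$ side of the edge $B|A\cup C$. So $A$, $B$, $\{\ell\}$ lie in three different branches at $v_i$. Define $v_i'$ likewise.

\smallskip
\emph{Decomposing.} Applying \eqref{eq:vertex} to each component gives
$$\Flat_{A|B|\{\ell\}}(P)=\sum_{h\in[r]\times[\kappa]}\bfa_h\otimes\bfb_h\otimes\bfc_h=\sum_{h\in[r]\times[\kappa]}\bfa'_h\otimes\bfb'_h\otimes\bfc'_h,$$
where the first factors are as in \eqref{eq:a} and the others are probability vectors. By Lemma \ref{lem:rank}(2), the matrix $\Flat_{A|B}(P)=\sum_h\bfa_h\otimes\bfb_h$ has rank $r\kappa$. So the $\bfa_h$ are independent, as are the $\bfb_h$. The $\bfc_{i,s}$ are the rows of the transition matrix from $v_i$ to $\ell$, which can be chosen freely in each component. Hence the $\bfc_h$ are generically distinct, and so pairwise nonproportional. By Lemma \ref{lem:unique} the two sums have the same terms. Summing each term over its last two indices shows that the $\bfa'_h$ are the $\bfa_h$ in some order.

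\smallskip
\emph{Sorting.} Fix $k\in[r]$, and choose a cherry $\{x,y\}\subseteq A$ of $T'_k$. The vectors $\bfa'_{k,1},\dots,\bfa'_{k,\kappa}$ have $\kappa^{\#A-1}\ge3$ $xy$-slices in all. By Lemma \ref{lem:slices}(1) for the second mixture, $\Phi$ vanishes on every three of them. There are only finitely many choices of $x,y$ and of three labels, so we may assume that the conclusion of Lemma \ref{lem:slices}(2) holds for all of them in the first mixture. Hence these $\kappa$ vectors belong to a single component of the first mixture. After renumbering components,
$$\{\bfa'_{i,1},\dots,\bfa'_{i,\kappa}\}=\{\bfa_{i,1},\dots,\bfa_{i,\kappa}\}\qquad\text{for every } i.$$

\smallskip
\emph{Projecting.} Let $U_i$ and $U_i'$ be the spaces in \eqref{eq:edge} for the split $A|B\cup C$ in the two $i$th components. Each has dimension at most $\kappa$, and by \eqref{eq:edge} each contains the $\kappa$ independent vectors just displayed. So $U_i=U_i'$ is their span, and the sum $U_1+\dots+U_r$ is direct. Now
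$$\sum_i\pi_i\Flat_{A|B\cup C}(P_i)=\sum_i\pi'_i\Flat_{A|B\cup C}(P'_i),$$
and on both sides the columns of the $i$th summand lie in $U_i$. Therefore $\pi_iP_i=\pi_i'P_i'$. Summing entries gives $\pi_i=\pi_i'$, so $P_i=P_i'$, and Theorem \ref{thm:single} applies to each component.
\end{proof}

When the inequality on $r$ is strict, the partition need not be known.

\begin{thm}\label{thm:unknown}
If $r<\kappa^{j-1}$, then the trees and numerical parameters are generically identifiable in the class of all $j$-deep $r$-tuples.
\end{thm}

\begin{proof}
Again assume $r\ge2$, so that $j\ge3$ if $\kappa=2$. Let $P$ come from a generic mixture on $\bfT$, and also from a mixture on a tuple that is $j$-deep via $A|B|C$. By Lemma \ref{lem:rank}(1) for the second mixture, the flattenings of $P$ along $A|B\cup C$ and $B|A\cup C$ have rank at most $r\kappa$. Since $r\kappa<\kappa^j$, Lemma \ref{lem:rank}(3) for the first mixture shows that both are splits of every $T_i$. Thus $\bfT$ is also $j$-deep via $A|B|C$, and Theorem \ref{thm:known} applies. As $[n]$ has finitely many partitions, only finitely many generic conditions have been used.
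\end{proof}

To obtain Theorem \ref{thm:intro} we choose a central vertex of the tree, as in \cite{RS}.

\begin{proof}[Proof of Theorem \ref{thm:intro}]
Root any binary tree $T$ at a leaf, and let $v$ be a lowest vertex with more than $n/2$ leaves below it. Then $v$ is internal, and each of its three branches has at most $n/2$ taxa. The two smaller branches together have at least $n/2$, so the two larger each have at least $\lceil n/4\rceil$. Hence every tuple $(T,\dots,T)$ is $\lceil n/4\rceil$-deep, and the result follows from Theorem \ref{thm:unknown}.
\end{proof}

\section{Further Directions}

Lemma \ref{lem:sparse} uses the full freedom of the general Markov model. Its Markov matrices are usually not available in submodels such as the Jukes--Cantor and Kimura models, so our argument does not replace the rank computations of \cite{KS,YAR}. It would be interesting to know whether distributions supported on a few orbits of patterns can play the same role for equivariant models.

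The two common splits are also essential to the proof. They provide the vertices $v_i$ at which all components decompose at once. Lemma \ref{lem:rank}(2) and (3) hold for arbitrary trees, but mixtures with no shared splits would need a substitute for this decomposition.

\end{document}
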